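\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[left=1.25in,right=1.25in,top=0.9in,bottom=0.9in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qprob}{\mathbb{Q}}
\newcommand{\Mprob}{\mathbb{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

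\title{Robustness, Risk Aversion, and the Symmetry of the Prior\\ in Bayesian Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a more cautious Bayesian investor hold less of a risky asset? We study this question with constant volatility, unconstrained trading, and an unknown constant vector of excess returns, whose prior may be any distribution not concentrated on a proper linear subspace. All investors agree on whether to be long or short in an asset if and only if its alpha has a known sign, or the prior, after an exponential tilt, is invariant under flipping that alpha. For every other prior there are states at which an entropy-robust investor trades against the Markowitz investor, and states at which robustness multiplies the holding by an arbitrarily large factor. With one asset, the same condition is necessary and sufficient for the dynamic Arrow--Pratt theorem, which says that greater risk aversion shrinks the position. With several assets that cannot be split into uncorrelated groups, none having an alpha of known sign, that theorem holds for every asset if and only if the prior on the market price of risk is a tilt of a rotation-invariant measure. Among nondegenerate Gaussian priors, only the Black--Litterman prior qualifies. In these markets, agreement on signs alone forces rotational symmetry, except for countably many correlation matrices that come from finite reflection groups.
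\end{abstract}

\section{Introduction}
\label{sec:introduction}

An investor who distrusts a model is expected to bet less on it. Au~\cite{au2026} confirms this for a Bayesian Markowitz investor with one asset and a Gaussian prior, facing an adversary who may change the law of prices at an entropy cost. The robust position lies strictly between zero and the non-robust one whenever the latter is nonzero. The terminal payoff found there is optimal under any prior, but the comparison of positions is proved only for the Gaussian one.

Behind this lies an older question. Arrow~\cite{arrow1965} and Pratt~\cite{pratt1964} show that in one period, the more risk-averse of two investors holds less of a single risky asset. Xia~\cite{xia2011} extends their theorem to continuous time with a known drift. When the drift must be learned, today's return also changes tomorrow's opportunities, and the position acquires a hedging component that depends on preferences. It is then no longer clear that two investors with the same beliefs even take the same side.

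We determine the priors for which they do. Every optimal payoff is an increasing function of the terminal observation likelihood. Each investor switches from short to long in a given asset across a surface in the space of observed returns, and agreement means that all these surfaces coincide. We compute how the surface moves with risk aversion near maturity, and show that it can stay fixed only if it is a mirror of the likelihood.

\subsection*{Main results}

We assume constant volatility, unconstrained trading, and a prior on the constant excess returns that is not concentrated on a proper linear subspace. No density or moment condition is imposed. The alpha of an asset is its expected excess return after hedging with the other assets.

The first result settles the side of the trade, for any number of assets (Theorem~\ref{thm:sign}). Investors agree on the side of an asset exactly when the prior is \emph{signed}, meaning that the alpha has a known sign, or \emph{mirrored}, meaning that an exponential tilt of the prior is invariant under flipping the alpha. Otherwise the ratio of the robust to the non-robust holding is unbounded above and below, at every level of ambiguity and at all but finitely many dates. If no portfolio has an expected excess return of known sign, then any two CRRA investors with different risk aversions already disagree somewhere unless the prior is mirrored (Theorem~\ref{thm:two}).

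The second result concerns the size of the trade. With one asset, the Arrow--Pratt theorem holds for all utility functions exactly when the prior is signed or mirrored (Corollary~\ref{cor:one}). Every one-dimensional Gaussian prior is mirrored, which explains the comparison in~\cite{au2026}.

With several assets the condition becomes much stronger. Suppose that they cannot be split into uncorrelated groups and that no alpha has a known sign. Then the Arrow--Pratt theorem holds for every asset exactly when the prior on the market price of risk is a tilt of a rotation-invariant measure (Theorem~\ref{thm:correlated}). For a nondegenerate Gaussian prior, the covariance of the drift must be proportional to the covariance of returns, as in Black and Litterman~\cite{blacklitterman1992}.

Finally, the one-asset Gaussian comparison is unstable. Under priors arbitrarily close to a centered Gaussian, with the same mean and variance, the initial positions at finitely many ambiguity levels can be any sufficiently small prescribed numbers (Theorem~\ref{thm:anything}).

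\subsection*{Related work}

We use the terminal-payoff method of Cox and Huang~\cite{coxhuang1989}, in the Bayesian form of Karatzas and Zhao~\cite{karatzaszhao2001}. Souganidis and Zariphopoulou~\cite{souganidis2026} obtain regularity and feedback formulas for general utilities when the drift lies in a positive interval. The entropy penalty is that of Hansen and Sargent~\cite{hansensargent2001}, and the robust payoff is taken from~\cite{au2026}.

The closest comparison results under learning give sufficient conditions for one asset. Building on Rieder and B\"auerle~\cite{riederbauerle2005}, Longo and Mainini~\cite{longomainini2015} prove that the ratio of a HARA portfolio to its myopic counterpart is positive and increasing in risk tolerance when the drift has a known sign. They observe from the Gaussian case that a known sign is not necessary. Our theorems identify the necessary and sufficient condition. The sufficiency proof combines a likelihood-ratio argument of their kind with the single crossing of optimal payoffs due to Dybvig and Wang~\cite{dybvigwang2012}; see also~\cite{beiglboeck2012}. The main work here is necessity.

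Hart~\cite{hart1975} shows that one-period comparative statics with several assets require strong restrictions on utility, whereas we restrict the prior. Schachermayer, S\^irbu, and Taflin~\cite{sst2009} characterize the markets with a mutual fund theorem. That property is automatic with one asset and does not order positions. Gollier~\cite{gollier2011} and Guan, Guo, and Xia~\cite{guan2026} show that smooth ambiguity aversion can raise demand, in a static model and in a time-inconsistent Gaussian model respectively. The reversals below arise within expected utility. The idea that stationary critical points of a heat flow force symmetry appears in Magnanini and Sakaguchi~\cite{magnaninisakaguchi1997}. Our surfaces may move with time, and are only required to be common to a family of flows.

\paragraph{Organization.}
Section~\ref{sec:setup} sets up the market. Sections~\ref{sec:sign} and~\ref{sec:size} treat the side and the size of a position, and Section~\ref{sec:correlated} treats correlated assets. Section~\ref{sec:near} perturbs the Gaussian prior, and Section~\ref{sec:example} gives an explicit reversal. The longer proofs follow in the appendices, ordered as the statements are.

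\section{Learning, Trading, and Efficient Payoffs}
\label{sec:setup}

\subsection{Market, prior, and likelihood}

There are $d\ge1$ risky assets with drift vector $\mu$, invertible volatility matrix $\sigma$, and return covariance $\Sigma=\sigma\sigma^\top$. With interest rate $r_f$, the market price of risk is $\rho=\sigma^{-1}(\mu-r_f\mathbf 1)$. Observing prices is equivalent to observing
\[
    Y_t=\rho t+W_t,
\]
where $W$ is a $d$-dimensional Brownian motion under the reference measure $\Prob$. Discounted dollar holdings $u$ generate discounted wealth $dX_t=u_t^\top\sigma\,dY_t$.

\begin{assumption}
\label{ass:model}
The horizon $T$ is finite, and trading is unconstrained and adapted to $Y$. The vector $\rho$ is independent of $W$, and its prior $\nu$ is not concentrated on a proper linear subspace of $\R^d$.
\end{assumption}

This assumption is in force throughout. For $d=1$ its last part excludes only $\nu=\delta_0$. Let $\Mprob$ be the pricing measure, under which $Y$ is a standard Brownian motion. Averaging the fixed-drift likelihood gives
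\begin{equation}
\label{eq:f}
    \frac{d\Prob}{d\Mprob}=e^{f(Y_T)},\qquad
    f(y)=\log\int_{\R^d}e^{\rho\cdot y-T|\rho|^2/2}\,\nu(d\rho).
\end{equation}
We write $Z=e^{-f(Y_T)}$, and inside expectations $f$ stands for $f(Y_T)$.

\begin{lemma}[Log-likelihood]
\label{lem:f}
The function $f$ is convex and real analytic. Its gradient and Hessian are the mean and covariance of $\rho$ given $Y_T=y$. Every derivative of $f$ has polynomial growth, and $-C(1+|y|)\le f(y)\le|y|^2/(2T)$ for some constant $C$.
\end{lemma}

A \emph{state} is a pair $(t,y)$ with $0<t<T$ and $y\in\R^d$, or the initial state $(0,0)$. We put $\tau=T-t$ and write $\E$ for expectation under $\Mprob$ given $Y_t=y$, so that $Y_T\sim\N(y,\tau I)$. At any date $t>0$, every nonempty open set of values of $y$ has positive probability.

\subsection{Investors and their positions}

A square-integrable payoff $X$ that is a function of $Y_T$ has price $\E[X]$. Its replicating position is the gradient of that price in $y$:
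\begin{equation}
\label{eq:position}
    \sigma^\top u=\frac1\tau\E[X(Y_T-y)],\qquad
    u_i=a_i\cdot\sigma^\top u,\qquad a_i:=\sigma^{-1}e_i.
\end{equation}
We call $X$ \emph{efficient} if it is square integrable and a nondecreasing function of $f(Y_T)$. Three kinds of investor choose such payoffs.

\paragraph{Expected utility.} A utility $U$ is a strictly increasing, strictly concave $C^1$ function on an open interval. Its \emph{optimal payoff} at wealth $x$ is the square-integrable $X$ with
\begin{equation}
\label{eq:foc}
    U'(X)=cZ\ \text{ for some }c>0,\qquad \E[X]=x,
\end{equation}
when one exists. Optimality follows from the tangent-line inequality for $U$. For utilities on a common interval, $U_1$ is \emph{more risk averse} than $U_2$ if $U_1'/U_2'$ is nonincreasing.

\paragraph{HARA investors.} An investor of \emph{type} $p\in\R$ chooses a payoff whose derivative with respect to $f$ is a positive multiple of $e^{-pf}$. The vector $\sigma^\top u$ is then a positive multiple of
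\begin{equation}
\label{eq:Mp}
    M_p(\tau,y)=\frac{\E[e^{-pf}\nabla f]}{\E[e^{-pf}]}.
\end{equation}
Constant relative risk aversion $\gamma$ has type $-1/\gamma$, and exponential utility has type $0$. The payoff is square integrable if $p\ge0$ or $2|p|\tau<T$. The logarithmic direction $M_{-1}$ is the current posterior mean of $\rho$.

\paragraph{Robust investors.} Fix a target $w$ and let $g=x-w$. At ambiguity level $\eps>0$, the investor chooses the terminal error $G=X_T-w$, subject to $\E[G]=g$, to minimize
\[
    \sup_{\Qprob}\Bigl\{\E_\Qprob[G^2]-\frac1\eps\KL(\Qprob\Vert\Prob)\Bigr\}
    =\frac1\eps\log\E_\Prob[e^{\eps G^2}].
\]
Here $\Prob$ is conditioned on the state, the supremum is over measures of finite entropy, and the equality is the Gibbs identity. The non-robust Markowitz investor, $\eps=0$, minimizes $\E_\Prob[G^2]$. Let $I_\eps$ be the inverse of $h\mapsto he^{\eps h^2}$.

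\begin{proposition}[Robust payoff, after \cite{au2026}]
\label{prop:robust}
For $\eps\ge0$ the optimal error is $G_\eps=I_\eps(cZ)$, where $c$ is the unique solution of $\E[I_\eps(cZ)]=g$. The map $g\mapsto c$ is an odd increasing bijection of $\R$. The position $u_\eps$ is odd in $g$ and continuous in $y$, and $\sigma^\top u_0=-gM_1$.
\end{proposition}

By oddness it suffices to consider $g<0$. In that case $w+G_\eps$ satisfies \eqref{eq:foc} for a utility on $(-\infty,w)$ with marginal utility $(w-x)e^{\eps(w-x)^2}$. Raising $\eps$ therefore makes the investor more risk averse.

\begin{definition}[Comparison properties]
Investors \emph{agree on the side} of asset $i$ if there is no state at which two efficient payoffs hold it with strictly opposite signs. Asset $i$ has the \emph{Arrow--Pratt property} if the following holds at every state. Whenever $U_1$ is more risk averse than $U_2$ and both have optimal payoffs at the same wealth, their holdings satisfy $u^{(1)}_i=\theta u^{(2)}_i$ for some $\theta\in[0,1]$.
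\end{definition}

\subsection{Three shapes of prior}

Since $a_i\cdot a_j=(\Sigma^{-1})_{ij}$, the number
\[
    \alpha_i=\frac{a_i\cdot\rho}{|a_i|^2}
\]
is the intercept in the regression of the excess return of asset $i$ on the other excess returns (see Stevens~\cite{stevens1998}). Let $R_i\rho=\rho-2\alpha_ia_i$ be the orthogonal reflection along $a_i$. It flips $\alpha_i$ and leaves every $\mu_j$ with $j\ne i$ unchanged. A \emph{tilt} of $\nu$ is a measure $e^{y_0\cdot\rho}\nu(d\rho)$ with $y_0\in\R^d$. It need not have finite mass.

\begin{definition}[Signed, mirrored, and spherical priors]
The prior is \emph{signed} for asset $i$ if $\alpha_i\ge0$ a.s.\ or $\alpha_i\le0$ a.s. It is \emph{mirrored} for asset $i$ if some tilt is invariant under $R_i$. It is \emph{spherical} if some tilt is invariant under $O(d)$.
\end{definition}

By uniqueness of Laplace transforms, the tilt by $y_0$ is invariant under an orthogonal map exactly when $f(y_0+\cdot)$ is. So a prior is mirrored exactly when $f$ is symmetric about a hyperplane perpendicular to $a_i$, and spherical exactly when $f$ is radial about some point.

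For $d=1$, mirrored and spherical mean the same thing, and every nondegenerate Gaussian prior qualifies. A two-point prior on $\{-a,b\}$ with $a,b>0$ qualifies exactly when $a=b$, whatever its weights. The uniform prior on $[-1,2]$ does not qualify, although it is symmetric about its mean.

\section{When Investors Agree on the Side}
\label{sec:sign}

\subsection{The sign theorem}

\begin{theorem}[Agreement on the side]
\label{thm:sign}
Under Assumption~\ref{ass:model}, fix an asset $i$.
\begin{enumerate}
\item[(a)] If the prior is signed or mirrored for asset $i$, then investors agree on its side.
\item[(b)] Otherwise, the following holds at all but finitely many dates $t\in(0,T)$, and at every such date if $d=1$. For every $\eps>0$ there is a gap $g<0$ such that
\[
    \inf_y\frac{u_{\eps,i}(t,y,g)}{u_{0,i}(t,y,g)}=-\infty,\qquad
    \sup_y\frac{u_{\eps,i}(t,y,g)}{u_{0,i}(t,y,g)}=+\infty,
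\]
where $y$ ranges over the points with $u_{0,i}\ne0$.
\end{enumerate}
\end{theorem}

By continuity, both reversal and magnification in (b) occur on open sets of observations. The large ratios arise near a point where the Markowitz investor holds none of the asset and the robust investor holds some. Part (b) uses a single ambiguity level, so agreement between one robust investor and the Markowitz investor already implies agreement among all investors.

Here is the mechanism. Write $y=(s,v)$, with $s$ along $a_i$, and let $F(v)=\min_sf(s,v)$. Give an investor the type $p=\lambda/\tau$ and let $\tau\downarrow0$. Above the point $v+\lambda\nabla F(v)$, this investor switches sides at
\begin{equation}
\label{eq:mechanism}
    s=s_*+\tau^k\left(\frac{r(v)}{(1+\lambda b(v))^k}+o(1)\right).
\end{equation}
The function $b>0$ is the curvature of $f$ in $s$, while $k\ge0$ and $r$ describe the first failure of mirror symmetry (Lemma~\ref{lem:expansion}). Agreement makes the switching surface independent of $\lambda>0$. The resulting identity is analytic in $\lambda$, so it persists for negative $\lambda$. There the rays $v+\lambda\nabla F(v)$ focus, or the factor $1+\lambda b$ vanishes, and this rules out any asymmetry.

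\subsection{Two investors are enough}

For priors with full support, and for many others, any two HARA types detect the asymmetry.

\begin{theorem}[Disagreement between any two types]
\label{thm:two}
Suppose that $\nu(n\cdot\rho>0)>0$ for every $n\ne0$, and that $\nu$ is not mirrored for asset $i$. Let $p\ne p'$ be real. At every date sufficiently close to $T$, investors of types $p$ and $p'$ hold asset $i$ with strictly opposite signs on a nonempty open set of observations.
\end{theorem}

Taking $p'=-1$ shows that under such a prior, every HARA investor of type $p\ne-1$ sometimes trades against the current estimate of the alpha. The hedging demand then outweighs the myopic demand.

\section{When Caution Shrinks the Position}
\label{sec:size}

\begin{theorem}[Arrow--Pratt theorem under learning]
\label{thm:AP}
Suppose that the prior is spherical, or that $d=1$ and the prior is signed. Let $U_1$ be more risk averse than $U_2$, and let both have optimal payoffs at the same state and wealth. Then $u^{(1)}=\theta u^{(2)}$ for some $\theta\in[0,1]$. If $u^{(2)}\ne0$ and the payoffs differ, then $0<\theta<1$.
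\end{theorem}

For these priors, the expected price move given the terminal likelihood has a fixed direction and increases with the likelihood. The more cautious investor moves wealth from high-likelihood paths to low-likelihood paths, which reduces the exposure in that direction. In particular, $|u_\eps|$ is nonincreasing in $\eps$. Together with the sign theorem, this gives a full answer for one asset.

\begin{corollary}[One asset]
\label{cor:one}
For $d=1$ and $\nu\ne\delta_0$, the following are equivalent.
\begin{enumerate}
\item[(i)] The prior is signed or mirrored.
\item[(ii)] The asset has the Arrow--Pratt property.
\item[(iii)] For some $\eps>0$ and $t\in(0,T)$, we have $|u_\eps|\le|u_0|$ for all $y$ and $g$.
\item[(iv)] For some $\eps>0$ and $t\in(0,T)$, we have $u_\eps u_0\ge0$ for all $y$ and $g$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:AP} shows that (i) implies (ii). The robust investor is the more risk averse, so (ii) implies (iii) and (iv). If (i) fails, Theorem~\ref{thm:sign}(b) contradicts both.
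\end{proof}

With several assets, a general Gaussian prior retains a weaker comparison.

\begin{corollary}[Gaussian factor exposures]
\label{cor:factor}
Let $\nu$ be a nondegenerate Gaussian, and let $n$ be an eigenvector of its covariance. At every state and gap, and for every $\eps>0$, there is $\theta\in[0,1]$ with $n\cdot\sigma^\top u_\eps=\theta\,n\cdot\sigma^\top u_0$. Hence $|\sigma^\top u_\eps|\le|\sigma^\top u_0|$.
\end{corollary}

Robustness thus never raises the volatility of wealth under such a prior. It may shrink the factors at different rates, and this is how an individual holding can grow or change sign.

\section{Correlated Assets and Reflection Groups}
\label{sec:correlated}

Call the market \emph{connected} if its assets cannot be split into two nonempty, mutually uncorrelated groups. Equivalently, the graph that joins $i$ and $j$ when $a_i\cdot a_j\ne0$ is connected. Let $\W$ be the group generated by $R_1,\dots,R_d$.

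A subspace invariant under $R_i$ either contains $a_i$ or is perpendicular to it. So in a connected market, $\W$ acts irreducibly. If $\W$ is finite, each rotation $R_iR_j$ has finite order, and each partial correlation $-a_i\cdot a_j/(|a_i||a_j|)$ is the cosine of a rational multiple of $\pi$. The group is therefore infinite for all but countably many correlation matrices.

\begin{theorem}[Correlated assets]
\label{thm:correlated}
Let the market be connected, with $d\ge2$, and suppose that the prior is not signed for any asset.
\begin{enumerate}
\item[(a)] Investors agree on the side of every asset if and only if some tilt of $\nu$ is invariant under $\W$.
\item[(b)] If $\W$ is infinite, this happens if and only if $\nu$ is spherical. If $\W$ is finite, it also happens for some priors that are not spherical.
\item[(c)] In either case, every asset has the Arrow--Pratt property if and only if $\nu$ is spherical.
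\end{enumerate}
\end{theorem}

Parts (a) and (b) come from combining the $d$ mirrors. Part (c) needs a separate argument when $\W$ is finite. The Arrow--Pratt property forces the nearest point on a level set of $f$ to move inside a fixed acute cone as the level rises. If the level sets are not spheres, the nearest point bifurcates and moves sideways too quickly to stay in that cone.

\begin{corollary}[The Black--Litterman prior]
\label{cor:BL}
Let the market be connected, and let $\mu$ have a Gaussian prior with positive definite covariance $\Sigma_0$. The following are equivalent.
\begin{enumerate}
\item[(i)] The matrix $\Sigma_0$ is a multiple of $\Sigma$.
\item[(ii)] Every asset has the Arrow--Pratt property.
\item[(iii)] For some $\eps>0$, we have $u_{\eps,i}u_{0,i}\ge0$ for all assets, states, and gaps.
\end{enumerate}
\end{corollary}

\begin{proof}
The covariance of $\rho$ is $P_0=\sigma^{-1}\Sigma_0\sigma^{-\top}$. Under (i) it is scalar, so $\nu$ is spherical and Theorem~\ref{thm:AP} gives (ii), which implies (iii). Under (iii), Theorem~\ref{thm:sign} shows that $\nu$ is mirrored for every asset. The constant Hessian $(P_0^{-1}+TI)^{-1}$ of $f$ then commutes with $\W$. By irreducibility it is scalar, and so is $P_0$.
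\end{proof}

\section{Priors Close to Gaussian}
\label{sec:near}

Under a centered Gaussian prior, every robust investor starts with a zero position. A small asymmetry in the prior can replace these zeros by any pattern.

\begin{theorem}[Arbitrary dependence on ambiguity]
\label{thm:anything}
Let $d=1$. Fix $g\ne0$, $P_0>0$, $\delta\in(0,1)$, and distinct ambiguity levels $\eps_1,\dots,\eps_n\ge0$. For every sufficiently small vector $(v_1,\dots,v_n)$, there is a prior such that
\begin{enumerate}
\item[(i)] its mean is zero and its variance is $P_0$;
\item[(ii)] its density relative to $\N(0,P_0)$ lies in $[1-\delta,1+\delta]$;
\item[(iii)] the initial positions are $u_{\eps_j}=v_j$ for $j=1,\dots,n$.
\end{enumerate}
\end{theorem}

So the initial position can change sign any prescribed number of times as ambiguity increases, with the prior, wealth, and target held fixed.

\section{An Explicit Reversal}
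\label{sec:example}

Suppose that the current posterior is $\N(m,P)$. Appendix~\ref{app:example} shows that, for $p\ge-1$ and $g<0$,
\begin{equation}
\label{eq:gaussian}
    M_p=\bigl(I+(1+p)\tau P\bigr)^{-1}m,\qquad
    \lim_{\eps\to\infty}2\eps|g|\,\sigma^\top u_\eps=M_0.
\end{equation}
Take $d=2$, $\sigma=I$, $\tau=1$, and $m=(3/10,1)$. Let $P$ have diagonal entries $1$ and off-diagonal entries $1/2$. This prior is not mirrored for either asset, and the positions are proportional to the following rows.
\begin{center}
\begin{tabular}{@{}lrr@{}}
\toprule
Investor & Asset 1 & Asset 2\\
\midrule
Logarithmic & $3/10$ & $1$\\
Markowitz & $-1/80$ & $27/80$\\
Robust, as $\eps\to\infty$ & $2/75$ & $37/75$\\
\bottomrule
\end{tabular}
\end{center}
The Markowitz investor shorts the first asset despite its positive estimated alpha. A sufficiently robust investor with the same beliefs and target buys it.

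\section{Conclusion}
\label{sec:conclusion}

When a constant drift is learned from prices, the effect of caution on a holding is governed by the symmetry of the prior. Investors agree on the side of an asset exactly when its alpha is signed or mirrored, and with one asset this also orders the sizes of their positions. In a connected market with no signed alpha, the Arrow--Pratt property for every asset is equivalent to a spherical prior.

For $d\ge2$, we have not characterized the Arrow--Pratt property when some alpha is signed or the market is disconnected. When $\W$ is finite, we also do not know which priors order the sizes of the robust and Markowitz holdings alone. Time-varying drifts and trading constraints remain outside the analysis, because the optimal payoff then generally depends on more than $Y_T$.

\appendix

\section{The likelihood and the robust payoff}

\begin{proof}[Proof of Lemma~\ref{lem:f}]
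The integral in \eqref{eq:f} extends to an entire function of $y$, and the derivatives of its logarithm are the posterior cumulants. This gives analyticity and convexity. Completing the square gives the upper bound. Choosing $L$ with $\nu(|\rho|\le L)>0$ gives $e^{f(y)}\ge c\,e^{-L|y|}$ for some $c>0$.

The posterior density relative to $\nu$ is therefore at most
\[
    c^{-1}\exp\bigl(|\rho||y|+L|y|-T|\rho|^2/2\bigr),
\]
which is at most $c^{-1}e^{-T|\rho|^2/4}$ when $|\rho|\ge L+8|y|/T$. So posterior moments of order $j$ are $O((1+|y|)^j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
We repeat the argument of \cite[Theorem~3.2]{au2026}. By Lemma~\ref{lem:f}, $Z$ has all positive moments, and $|I_\eps(a)|\le|a|$. The budget $\E[I_\eps(cZ)]$ is thus continuous in $(c,y)$. It is odd, strictly increasing, and unbounded in $c$. This gives the root, its continuity in $y$, and the stated properties of the position.

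For $\eps>0$ we have $e^{\eps G_\eps^2}\le e^\eps+|c|Z$, so the cost is finite. Convexity gives
\[
    e^{\eps G^2}\ge e^{\eps G_\eps^2}+2\eps cZ(G-G_\eps).
\]
The last term has zero $\Prob$-mean when $\E[G]=g$. The case $\eps=0$ is the same with $G^2$ in place of $e^{\eps G^2}$. Differentiating the price of $G_0=gZ/\E[Z]$, with the multiplier fixed, gives $\sigma^\top u_0=-gM_1$.
\end{proof}

\section{Switching surfaces and the sign theorem}

Rotate coordinates so that $a_i$ points along the first axis. Write $y=(s,v)\in\R\times\R^{d-1}$, let $S$ be the first coordinate of $Y_T$, and let $M_p^1$ be the first coordinate of $M_p$. When $d=1$, the variable $v$ is absent.

If the prior is not signed, then $f_{ss}>0$ and $f(s,v)\to\infty$ as $s\to\pm\infty$. The minimizer $\zeta_0(v)$ of $f(\cdot,v)$ is then unique and real analytic. Put
\[
    F(v)=f(\zeta_0(v),v),\qquad b(v)=f_{ss}(\zeta_0(v),v),\qquad v_\lambda=v+\lambda\nabla F(v).
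\]
The function $F$ is convex and analytic, and $\nabla f=(0,\nabla F)$ on the graph of $\zeta_0$.

\subsection{The surface of one investor}

\begin{lemma}[Switching surface]
\label{lem:surface}
Suppose that the prior is not signed. For $p>0$ and $\tau>0$, the function $s\mapsto M_p^1(\tau,s,v)$ has a positive derivative and a unique zero $\zeta^p(\tau,v)$. This zero is real analytic in $\tau\in(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\E_p$ be the expectation $\E$ reweighted by $e^{-pf}$. Then
\begin{equation}
\label{eq:score}
    M_p^1=-\frac1p\,\partial_s\log\E[e^{-pf}]=\frac{s-\E_p[S]}{p\tau},\qquad
    \partial_sM_p^1=\frac{\tau-\Var_p(S)}{p\tau^2}.
\end{equation}
The Brascamp--Lieb inequality~\cite{brascamplieb1976} states that, under a probability density $e^{-\Psi}$ with $\nabla^2\Psi>0$, the variance of a coordinate is at most the mean of the corresponding diagonal entry of $(\nabla^2\Psi)^{-1}$. Here $\nabla^2\Psi=I/\tau+p\nabla^2f$ and $f_{ss}>0$, so $\Var_p(S)<\tau$.

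Since $f(s,v)\ge F(v)\ge-C(1+|v|)$, dominated convergence gives $\E[e^{-pf}]\to0$ as $s\to\pm\infty$. So this function of $s$ has a maximum, which is the required zero. The heat flow is jointly analytic for $\tau>0$, and the implicit function theorem gives the last claim.
\end{proof}

\subsection{Expansion near maturity}

\begin{lemma}[First asymmetry]
\label{lem:expansion}
Suppose that the prior is neither signed nor mirrored. There is a smooth function $V(h,\lambda,y)$, defined near $\{0\}\times[0,\infty)\times\R^d$, with
\[
    \partial_sV>0,\qquad V(h,\lambda,y)=M^1_{\lambda/h^2}(h^2,y)\quad\text{for }h>0.
\]
Its zero in $s$ has the form
\[
    \zeta(h,\lambda,v)=s_*+h^{2k}A(h,\lambda,v),
\]
where $k\ge0$ is an integer, $s_*$ is a constant, and $A$ is smooth near $\{0\}\times[0,\infty)\times\R^{d-1}$. Moreover,
\begin{equation}
\label{eq:transport}
    A(0,\lambda,v_\lambda)=\frac{r(v)}{(1+\lambda b(v))^k}\qquad(\lambda\ge0)
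\end{equation}
for a real analytic function $r$ on $\R^{d-1}$. If $k=0$, then $r=\zeta_0$ is not constant. If $k\ge1$, then $r$ is not identically zero.
\end{lemma}

\begin{proof}
\emph{Step 1: smoothness.} Define
\[
    D(h,z,\xi)=\int_0^1(1-\theta)\,\xi^\top\nabla^2f(z+\theta h\xi)\,\xi\,d\theta,
\]
so that $h^2D=f(z+h\xi)-f(z)-h\nabla f(z)\cdot\xi$. For $|h|\le1$ and $z$ in a compact set, $0\le D\le C|\xi|^2$. This follows from local boundedness of the Hessian when $|h\xi|\le1$, and from the quadratic bound on $f$ otherwise. Hence the weight
\[
    \pi(\xi)=\exp\bigl(-|\xi|^2/2-\lambda D(h,z,\xi)\bigr)
\]
is at most $e^{-|\xi|^2/4}$ for $\lambda\ge-1/(4C)$. By the polynomial bounds in Lemma~\ref{lem:f}, the ratio
\begin{equation}
\label{eq:V}
    \frac{\int f_s(z+h\xi)\,\pi(\xi)\,d\xi}{\int\pi(\xi)\,d\xi}
\end{equation}
is smooth in $(h,\lambda,z)$ near $\{0\}\times[0,\infty)\times\R^d$.

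For $\lambda\ge0$, convexity makes $z\mapsto y=z+\lambda\nabla f(z)$ a diffeomorphism of $\R^d$. Its inverse $z(\lambda,y)$ extends smoothly to a neighborhood of $\{\lambda\ge0\}$. Let $V(h,\lambda,y)$ be \eqref{eq:V} at $z=z(\lambda,y)$. Substitute $Y_T=z+h\xi$ in \eqref{eq:Mp}, with $\tau=h^2$ and $p=\lambda/h^2$. The terms linear in $\xi$ cancel, and we obtain $V=M_p^1$.

\emph{Step 2: the limiting surface.} At $h=0$,
\[
    V=f_s(z(\lambda,y)),\qquad
    \partial_sV=\bigl[\nabla^2f\,(I+\lambda\nabla^2f)^{-1}\bigr]_{ss}>0.
\]
So $V(0,\lambda,\cdot)$ vanishes exactly at the points $(\zeta_0(v),v_\lambda)$. Since $v\mapsto v_\lambda$ is a bijection for $\lambda\ge0$, the implicit function theorem gives a smooth zero $\zeta$ with $\zeta(0,\lambda,v_\lambda)=\zeta_0(v)$. If $\zeta_0$ is not constant, take $k=0$, $s_*=0$, $A=\zeta$, and $r=\zeta_0$.

\emph{Step 3: a flat limiting surface.} Otherwise $\zeta_0\equiv s_*$, and we translate so that $s_*=0$. Let $f^+$ and $f^-$ be the even and odd parts of $f$ in $s$. The prior is not mirrored, so $f^-\not\equiv0$. By analyticity there is a least $k\ge1$ for which
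\[
    q(v)=\frac{\partial_s^{2k+1}f(0,v)}{(2k+1)!}
\]
is not identically zero.

Take $z=(0,v)$, which corresponds to $y=(0,v_\lambda)$. Let $\pi^+$ and $\pi^-$ be the even and odd parts of $\pi$ in $\xi_1$, and let $\pi_0$ be the weight at $h=0$. The odd part of $D$ is $f^-(z+h\xi)/h^2$. With $b=b(v)$ and $q=q(v)$, we therefore have, as $h\to0$,
\begin{align*}
    \pi^+&\to\pi_0, & h^{1-2k}\pi^-&\to-\lambda q\,\xi_1^{2k+1}\pi_0,\\
    h^{-1}f^+_s(z+h\xi)&\to b\,\xi_1, & h^{-2k}f^-_s(z+h\xi)&\to(2k+1)q\,\xi_1^{2k}.
\end{align*}
By Taylor's formula, the quantities in the second row are bounded by a polynomial in $|\xi|$, and those in the first row by such a polynomial times $e^{-|\xi|^2/4}$. By parity, the numerator of \eqref{eq:V} is $\int(f_s^+\pi^-+f_s^-\pi^+)\,d\xi$.

The Hessian at $z$ is block diagonal because $f_s(0,\cdot)=0$. So $\xi_1$ is centered normal with variance $(1+\lambda b)^{-1}$ under the normalized weight $\pi_0$. Dominated convergence gives
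\[
    \frac{V(h,\lambda,(0,v_\lambda))}{h^{2k}}\to
    q\left[\frac{(2k+1)!!}{(1+\lambda b)^k}-\frac{\lambda b\,(2k+1)!!}{(1+\lambda b)^{k+1}}\right]
    =\frac{(2k+1)!!\,q}{(1+\lambda b)^{k+1}}.
\]
Also $\partial_sV(0,\lambda,(0,v_\lambda))=b/(1+\lambda b)$. By the mean value theorem,
\[
    \frac{\zeta(h,\lambda,v_\lambda)}{h^{2k}}\to\frac{r(v)}{(1+\lambda b)^k},\qquad r=-(2k+1)!!\,\frac qb.
\]
The calculation is also valid for the slightly negative $\lambda$ in the domain of $V$. The smooth function $\zeta$ thus vanishes to order $2k$ at $h=0$, and $A=\zeta/h^{2k}$ is smooth.
\end{proof}

\subsection{Agreement on the side}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
For (a), let $X$ be efficient and condition on the last $d-1$ coordinates of $Y_T$. By \eqref{eq:position}, it suffices to sign the conditional covariance of $X$ and $S$. If $\alpha_i\ge0$ a.s., then $X$ is nondecreasing in $S$ and the covariance is nonnegative. The case $\alpha_i\le0$ is symmetric.

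If the prior is mirrored, put the mirror at $s=0$. By convexity, $X$ is a nondecreasing function of $|S|$. Since
\[
    \E\bigl[S\bigm||S|\bigr]=|S|\tanh(s|S|/\tau),
\]
the covariance is nonnegative for $s\ge0$ and nonpositive for $s\le0$. This proves (a).

For (b), call $\tau$ \emph{unanimous} if $\zeta^p(\tau,\cdot)=\zeta^1(\tau,\cdot)$ for all $p>0$.

\emph{Step 1: the conclusion holds when $\tau$ is not unanimous.} Fix $\eps>0$ and a point $y=(s,v)$ with $s=\zeta^1(\tau,v)$. Suppose that $u_{\eps,i}(t,y,g)=0$ for every $g<0$. By Proposition~\ref{prop:robust}, $\E[(S-s)I_\eps(cZ)]=0$ for every $c>0$. For $0<p<1$,
\[
    \int_0^\infty I_\eps(cZ)\,c^{-1-p}\,dc=C_pZ^p,\qquad 0<C_p<\infty,
\]
because $I_\eps$ is linear near zero and grows like the square root of a logarithm. Fubini's theorem gives $\E[(S-s)Z^p]=0$ for these $p$. Analyticity in $p$ extends this to all $p>0$, so $\zeta^p(\tau,v)=s$ by \eqref{eq:score}.

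Hence, if $\tau$ is not unanimous, there are a point on the surface $s=\zeta^1(\tau,v)$ and a gap $g<0$ with $u_{\eps,i}\ne0$. The holding $u_{0,i}$ changes sign across that surface by Lemma~\ref{lem:surface}. Both holdings are continuous, so their ratio is unbounded in both directions.

\emph{Step 2: only finitely many $\tau\in(0,T)$ are unanimous.} Suppose not. If the unanimous values have a positive accumulation point, analyticity in $\tau$ makes every $\tau>0$ unanimous. In either case there is a unanimous sequence $\tau_n=h_n^2\downarrow0$. For $\lambda>0$, compare the types $\lambda/\tau_n$ and $1$. Lemmas~\ref{lem:surface} and~\ref{lem:expansion} give $A(h_n,\lambda,v)=A(h_n,\tau_n,v)$ for large $n$. Hence $A(0,\lambda,v)=A(0,0,v)=r(v)$, and \eqref{eq:transport} becomes
\begin{equation}
\label{eq:identity}
    r\bigl(v+\lambda\nabla F(v)\bigr)\,(1+\lambda b(v))^k=r(v).
\end{equation}
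Both sides are analytic in $\lambda$ on all of $\R$, so \eqref{eq:identity} holds for every real $\lambda$.

If $k\ge1$, the choice $\lambda=-1/b(v)$ gives $r\equiv0$, a contradiction.

If $k=0$, differentiating \eqref{eq:identity} in $\lambda$ at zero, and in $v$, gives
\[
    \nabla F(v)\cdot\nabla r(v)=0,\qquad
    (I+\lambda\nabla^2F(v))\,\nabla r(v_\lambda)=\nabla r(v).
\]
Let $e$ be an eigenvector of $\nabla^2F(v)$ with eigenvalue $\beta>0$. Taking $\lambda=-1/\beta$ shows that $e\cdot\nabla r(v)=0$. Thus $\nabla^2F\,\nabla r=0$. The vector $n=(|\nabla r|^2,\nabla r)$ is tangent to the graph of $r=\zeta_0$, on which $f_s=0$. At the corresponding point of that graph,
\[
    n\cdot\nabla f=\nabla F\cdot\nabla r=0,\qquad
    n^\top\nabla^2f\,n=\nabla r^\top\nabla^2F\,\nabla r=0.
\]
So $n\cdot\rho$ has zero posterior mean and variance. The posterior is equivalent to $\nu$, and Assumption~\ref{ass:model} forces $n=0$. Since $v$ was arbitrary, $r$ is constant, again a contradiction.

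\emph{Step 3: for $d=1$, no $\tau$ is unanimous.} Here $Z$ is bounded. At a unanimous $\tau$, with $y=\zeta^1(\tau)$, we have $\E[(Y_T-y)Z^j]=0$ for all integers $j\ge0$. Hence $\E[Y_T-y\mid Z]=0$. Integrate this over a sublevel set $\{f\le\ell\}=[s_-,s_+]$ with $\ell>\min f$. The $\N(y,\tau)$ density must take equal values at $s_-$ and $s_+$. So every sublevel set is centered at $y$, and the prior is mirrored, contrary to hypothesis.
\end{proof}

\subsection{Two investors}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The hypothesis implies that the prior is not signed, that $f$ is coercive, and that $\nabla^2f>0$. So $F$ is coercive and strictly convex. Differentiating \eqref{eq:transport} at $\lambda=0$ gives
\[
    \partial_\lambda A(0,0,v)=-\nabla F(v)\cdot\nabla r(v)-k\,b(v)r(v).
\]
Suppose that this vanishes identically. Along the gradient flow $\dot v=-\nabla F(v)$ we then have $\dot r=kbr$, and every trajectory converges to the unique minimizer of $F$. If $k=0$, it follows that $r$ is constant. If $k\ge1$, then along a trajectory $r$ is bounded and $b$ is bounded away from zero, which forces $r=0$ at its starting point. Both conclusions contradict Lemma~\ref{lem:expansion}.

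Choose $v$ with $\partial_\lambda A(0,0,v)\ne0$. As $\tau\downarrow0$,
\[
    \zeta(\sqrt\tau,p\tau,v)-\zeta(\sqrt\tau,p'\tau,v)
    =\tau^{k+1}\bigl((p-p')\,\partial_\lambda A(0,0,v)+o(1)\bigr).
\]
The two zeros are therefore distinct for all small $\tau$. Since $\partial_sV>0$, the functions $M_p^1$ and $M_{p'}^1$ have strictly opposite signs between them. By continuity they do so on an open set.
\end{proof}

\section{Size comparisons}

\begin{lemma}[Single crossing]
\label{lem:crossing}
Let the prior be as in Theorem~\ref{thm:AP}, and let $X_1,X_2$ be efficient payoffs with the same price. Suppose that, for some $\ell_0\in[-\infty,\infty]$, the difference $X_2-X_1$ is nonpositive on $\{f<\ell_0\}$ and nonnegative on $\{f>\ell_0\}$. Then $u^{(1)}=\theta u^{(2)}$ with $\theta\in[0,1]$. If $u^{(2)}\ne0$, then $\theta>0$ unless $X_1$ is constant, and $\theta<1$ unless $X_1=X_2$ a.s.
\end{lemma}

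\begin{proof}
We first show that
\[
    \E[Y_T-y\mid f]=\psi(f)\,n
\]
for a fixed vector $n$ and a strictly increasing function $\psi$. If $d=1$ and the prior is signed, then $f$ is strictly monotone and we can take $n=\pm1$.

In the spherical case, put the center at the origin, so that $f$ is strictly increasing in $|Y_T|$. If $y=0$, take $n=0$. Otherwise let $n=y/|y|$. Then
\[
    \E\bigl[Y_T\bigm||Y_T|=\varrho\bigr]=\varrho\,\Lambda'(\varrho|y|/\tau)\,n,\qquad
    \Lambda(\kappa)=\log\int_{S^{d-1}}e^{\kappa\omega_1}\,d\omega.
\]
The function $\Lambda$ is even and strictly convex, so the coefficient of $n$ is strictly increasing in $\varrho$.

We may assume $n\ne0$, so that $\E[\psi(f)]=0$. By \eqref{eq:position}, $\sigma^\top u^{(j)}=\tau^{-1}\E[X_j\psi(f)]\,n$. The coefficient is a covariance of two nondecreasing functions of $f$, and is positive unless $X_j$ is constant.

If $\ell_0$ is not interior to the range of $f$, then $X_2-X_1$ has one sign and price zero, so it vanishes. Otherwise,
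\[
    \E[(X_2-X_1)\psi(f)]=\E\bigl[(X_2-X_1)(\psi(f)-\psi(\ell_0))\bigr]\ge0,
\]
with equality only if $X_1=X_2$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AP}]
Let $c_1,c_2$ be the multipliers in \eqref{eq:foc}. Both payoffs are strictly increasing in $f$, and $U_1'(X_1)=(c_1/c_2)U_2'(X_2)$. Hence $X_2<X_1$ exactly when $U_1'(X_2)/U_2'(X_2)>c_1/c_2$. The left side is nonincreasing in $f$, so Lemma~\ref{lem:crossing} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factor}]
Take $g<0$, and use an orthonormal eigenbasis whose first vector is parallel to $n$. Then $Z=Z_1Z'$, where $Z_1$ is the inverse likelihood of a one-dimensional Gaussian prior, evaluated at the first coordinate of $Y_T$, and $Z'$ is independent of that coordinate. In \eqref{eq:position}, the first exposure depends only on the conditional mean of the error given the first coordinate.

For the robust error this mean is $-\varphi(Z_1)$, where $\varphi(z)=\E[I_\eps(|c|zZ')]$. For the Markowitz error it is $-c_0Z_1$ with $c_0>0$. Both have price $g$. The function $\varphi$ is increasing, and $\varphi(z)/z$ is decreasing because $I_\eps(a)/a$ is. So Lemma~\ref{lem:crossing} applies in dimension one. Summing the squared exposures over an eigenbasis gives the last claim.
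\end{proof}

\section{Reflection groups}

We use the theorem of Eaton and Perlman~\cite{eatonperlman1977}: if the smallest closed subgroup of $O(d)$ containing a given set of reflections is infinite and irreducible, then it is $O(d)$.

\begin{proof}[Proof of Theorem~\ref{thm:correlated}(a) and (b)]
By Theorem~\ref{thm:sign}, agreement on every side holds exactly when, for each $i$, the function $f$ is symmetric about a hyperplane perpendicular to $a_i$. The $a_i$ are linearly independent, so these hyperplanes meet at a point $y_0$. The condition therefore says that $f(y_0+\cdot)$ is $\W$-invariant, which proves (a).

If $\W$ is infinite, its closure is $O(d)$, and $f(y_0+\cdot)$ is radial by continuity. If $\W$ is finite, take the uniform prior on the orbit of a nonzero vector. This orbit spans $\R^d$ by irreducibility, and the prior is neither spherical nor signed for any asset.
\end{proof}

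\begin{proof}[Proof of Theorem~\ref{thm:correlated}(c)]
Sufficiency is Theorem~\ref{thm:AP}. Conversely, suppose that every asset has the Arrow--Pratt property. Then robustness reverses no holding. By Theorem~\ref{thm:sign} and the preceding proof, we may translate $y$ so that $f$ is $\W$-invariant, and we may assume that $\W$ is finite. Irreducibility gives $\nabla f(0)=0$ and $\nabla^2f(0)=bI$ with $b>0$. For $\ell>f(0)$, the level set $\Gamma_\ell=\{f=\ell\}$ is thus a smooth radial graph $\{\varrho(\ell,\omega)\,\omega:\omega\in S^{d-1}\}$.

\emph{Step 1: an acute cone.} The $\W$-images of the vectors $\pm a_i/|a_i|$ form an irreducible root system $\Phi$. Let $\mathcal C$ be an open chamber. Its closure $\overline{\mathcal C}$ meets every $\W$-orbit, and it consists of the $z$ with $a\cdot z\ge0$ for all roots $a$ that are positive on $\mathcal C$; see \cite[Chapter~1]{humphreys1990}.

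The Gram matrix of the simple roots is positive definite and has the form $I-B$, with $B$ entrywise nonnegative and irreducible. By the Perron--Frobenius theorem, $(I-B)^{-1}=\sum_{j\ge0}B^j$ has strictly positive entries. This is the Gram matrix of the dual basis, which generates $\overline{\mathcal C}$. So there is $c_0>0$ with
\begin{equation}
\label{eq:acute}
    z\cdot z'\ge c_0|z||z'|\qquad\text{for all }z,z'\in\overline{\mathcal C}.
\end{equation}

\emph{Step 2: conditional means move inside the cone.} Given $f=\ell$, the direction $\omega$ of $Y_T$ has density proportional to
\begin{equation}
\label{eq:polar}
    \exp\bigl(-|\varrho\omega-y|^2/(2\tau)\bigr)\,\varrho^{d-1}\,\partial_\ell\varrho.
\end{equation}
So $\bar y(\ell)=\E[Y_T\mid f=\ell]$ is continuous in $\ell$. We claim that $a\cdot\bar y(\ell)$ is nondecreasing whenever $a\in\Phi$ and $a\cdot y>0$. By $\W$-equivariance it suffices to treat $a$ parallel to some $a_i$.

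Fix $f(0)<\ell_1<\ell_2$ and a small $\delta>0$. Put
\[
    J_1=(\ell_1-\delta,\ell_1),\qquad J_2=(\ell_2,\ell_2+\delta),\qquad \beta_j=1/\E[\mathbf 1_{J_j}(f)].
\]
Let $\chi(\ell)$ equal $\ell+\delta$ for $\ell\le\ell_1-\delta$ and $\ell-\delta$ for $\ell\ge\ell_2+\delta$, and let it be affine in between. Then $\chi$ is an increasing bijection of $\R$, and $\chi^{-1}(\ell)-\ell$ is nondecreasing. Define
\[
    \varphi_N(\ell)=\frac{\beta_1}{1+e^{-N(\ell-\ell_1)}}+\frac{\beta_{2,N}}{1+e^{-N(\ell-\ell_2)}}+\frac\ell N,
    \qquad X_1=\varphi_N(\chi(f)),\quad X_2=\varphi_N(f).
\]
The equation $\E[X_1]=\E[X_2]$ is linear in $\beta_{2,N}$. For large $N$ it has a solution, and $\beta_{2,N}\to\beta_2>0$. The two payoffs satisfy \eqref{eq:foc} for the utilities with
\[
    U_1'=\exp(-\chi^{-1}\circ\varphi_N^{-1}),\qquad U_2'=\exp(-\varphi_N^{-1}),
\]
and $U_1$ is the more risk averse.

By the proof of Theorem~\ref{thm:sign}(a), both exposures in direction $a$ are nonnegative. The Arrow--Pratt property thus gives $\E[(X_2-X_1)\,a\cdot Y_T]\ge0$. As $N\to\infty$, the difference $X_2-X_1$ tends in $L^2$ to $\beta_2\mathbf 1_{J_2}(f)-\beta_1\mathbf 1_{J_1}(f)$. Letting $\delta\downarrow0$ proves the claim.

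Now let $y\in\mathcal C$ have unique nearest points $z_1\in\Gamma_{\ell_1}$ and $z_2\in\Gamma_{\ell_2}$. Uniqueness holds for almost every $y$, since a distance function is differentiable almost everywhere. By \eqref{eq:polar}, $\bar y(\ell_j)\to z_j$ as $\tau\downarrow0$. Hence
\begin{equation}
\label{eq:cone}
    z_2-z_1\in\overline{\mathcal C}.
\end{equation}

\emph{Step 3: rescaling at the center.} Suppose that $f$ is not radial. By analyticity, its Taylor series has a first term that is not radial:
\[
    f(y)=f_0(|y|)+H(y)+O(|y|^{n+1}).
\]
Here $f_0(r)=f(0)+br^2/2+O(r^4)$ is an even polynomial. The polynomial $H$ is homogeneous of degree $n\ge3$, $\W$-invariant, and not constant on the sphere. Choose a minimizer $\eta\in\overline{\mathcal C}$ of $H$ on the unit sphere.

Fix $0<r_1<r_2$ and put $\ell_j=f_0(\delta r_j)$. Choose $y_\delta\in\mathcal C$ with unique nearest points on both level sets and with $b\,\delta^{1-n}y_\delta\to\eta$ as $\delta\downarrow0$. Uniformly in $\omega$,
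\begin{align*}
    \varrho(\ell_j,\omega)&=\delta r_j-\frac{\delta^{n-1}}b\,r_j^{n-1}H(\omega)+o(\delta^{n-1}),\\
    |\varrho(\ell_j,\omega)\,\omega-y_\delta|&=\delta r_j-\frac{\delta^{n-1}}b\bigl(r_j^{n-1}H(\omega)+\eta\cdot\omega\bigr)+o(\delta^{n-1}).
\end{align*}
The second line uses $|y_\delta|^2/\delta=O(\delta^{2n-3})$ and $n\ge3$. Divide \eqref{eq:cone} by $\delta$ and pass to a subsequence. We obtain unit vectors $\omega_j$ that maximize $r_j^{n-1}H(\omega)+\eta\cdot\omega$ and satisfy
\begin{equation}
\label{eq:limitcone}
    r_2\omega_2-r_1\omega_1\in\overline{\mathcal C}.
\end{equation}

\emph{Step 4: bifurcation.} On the sphere, put $\widetilde H=H-H(\eta)\ge0$ and $d_\eta(\omega)=1-\eta\cdot\omega=|\omega-\eta|^2/2$. Define
\[
    \frac1{\kappa_*}=\sup_{\omega\ne\eta}\frac{\widetilde H(\omega)}{d_\eta(\omega)}\in(0,\infty),\qquad
    \psi(\kappa)=\max_\omega\bigl\{\kappa\widetilde H(\omega)-d_\eta(\omega)\bigr\}.
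\]
For small $\beta>0$, choose $r_1^{n-1}=\kappa_*-\beta$ and $r_2^{n-1}=\kappa_*+\beta$. The first maximizer is unique, and $\omega_1=\eta$. By \eqref{eq:acute} and \eqref{eq:limitcone},
\[
    c_0|r_2\omega_2-r_1\eta|\le\eta\cdot(r_2\omega_2-r_1\eta)\le r_2-r_1.
\]
So $|\omega_2-\eta|=O(\beta)$, and
\begin{equation}
\label{eq:cubic}
    \psi(\kappa_*+\beta)\le\beta\widetilde H(\omega_2)\le\frac\beta{\kappa_*}\,d_\eta(\omega_2)=O(\beta^3).
\end{equation}

If the supremum defining $1/\kappa_*$ is attained at some $\omega\ne\eta$, then $\psi(\kappa_*+\beta)\ge\beta\widetilde H(\omega)$ with $\widetilde H(\omega)>0$. This contradicts \eqref{eq:cubic}.

Otherwise $1/\kappa_*$ is the largest eigenvalue of the spherical Hessian of $\widetilde H$ at $\eta$. Follow the great circle through $\eta$ in a corresponding eigendirection, with signed arc length $\vartheta$. The function $\kappa_*\widetilde H-d_\eta$ has no terms of order at most two. It is nonpositive for both signs of $\vartheta$, so it has no cubic term either. For small $\vartheta$ and some $C>0$,
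\[
    \psi(\kappa_*+\beta)\ge\frac{\beta\vartheta^2}{4\kappa_*}-C\vartheta^4.
\]
Taking $\vartheta^2=\beta/(8C\kappa_*)$ bounds $\psi(\kappa_*+\beta)$ below by a positive multiple of $\beta^2$. This again contradicts \eqref{eq:cubic}. Hence $f$ is radial and $\nu$ is spherical.
\end{proof}

\section{Perturbing the Gaussian prior}

\begin{proof}[Proof of Theorem~\ref{thm:anything}]
Let $\gamma=\N(0,P_0)$. Let $Z=Z(Y_T)$ and $c_j\ne0$ be its inverse likelihood and its multiplier at level $\eps_j$. The function $Z$ is even and bounded. For bounded odd $h$ and small $\theta$, the prior $(1+\theta h)\gamma$ has second moment $P_0$ and likelihood $1/Z+\theta L_h$, where
\[
    L_h(y)=\int h(\rho)\,e^{\rho y-T\rho^2/2}\,\gamma(d\rho).
\]
We have $|L_h|\le\|h\|_\infty/Z$. So the multipliers and positions are $C^1$ along any finite-dimensional family of such perturbations.

At $\theta=0$, the prior mean and all initial positions vanish. Their derivatives in $\theta$ are
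\begin{equation}
\label{eq:functionals}
    \frac1T\E[Y_TL_h(Y_T)],\qquad
    -\frac1{\sigma T}\E\bigl[Y_T\,c_jZ^2I_{\eps_j}'(c_jZ)\,L_h(Y_T)\bigr].
\end{equation}
The change in $c_j$ contributes nothing, because it multiplies the mean of an odd function of $Y_T$.

We show that these $n+1$ linear functionals of $h$ are independent. A linear relation among them has the form $\E[K(Y_T)L_h(Y_T)]=0$ for all bounded odd $h$, with
\[
    K(y)=y\Bigl(\beta_0+Z(y)^2\sum_{j=1}^n\beta_jc_jI'_{\eps_j}(c_jZ(y))\Bigr).
\]
By Fubini's theorem, the odd function $\rho\mapsto\int K\,d\N(\rho T,T)$ is orthogonal in $L^2(\gamma)$ to all such $h$, so it vanishes. Gaussian convolution is injective on functions of polynomial growth, and thus $K=0$. Since $Z(y)\to0$ as $y\to\infty$, we get $\beta_0=0$ and $\sum_j\beta_jc_jI'_{\eps_j}(c_jz)=0$ for all small $z>0$.

By Lagrange inversion,
\[
    I_\eps(a)=\sum_{k\ge0}\frac{(-\eps)^k(2k+1)^{k-1}}{k!}\,a^{2k+1}
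\]
near zero. Hence $\sum_j\beta_jc_j(\eps_jc_j^2)^k=0$ for every $k\ge0$. The budget can be written as $\E[I_1(\sqrt{\eps_j}\,c_jZ)]=\sqrt{\eps_j}\,g$, which shows that the numbers $\eps_jc_j^2$ are distinct. The Vandermonde determinant then gives $\beta_j=0$ for all $j$.

We can therefore choose bounded odd functions $h_0,\dots,h_n$ on which the functionals \eqref{eq:functionals} form an invertible matrix. Consider the priors $(1+\sum_k\theta_kh_k)\gamma$. By the inverse function theorem, the map from $\theta$ to the prior mean and the $n$ positions sends every neighborhood of zero onto a neighborhood of zero. Restrict $\theta$ so that (ii) holds, and solve for the value $(0,v_1,\dots,v_n)$.
\end{proof}

\section{The Gaussian example}
\label{app:example}

For a Gaussian prior, $f$ is quadratic with Hessian $P_T=P(I+\tau P)^{-1}$. Completing the square gives $M_p=(I+p\tau P_T)^{-1}\nabla f(y)$. Since $M_{-1}=m$, the first formula in \eqref{eq:gaussian} follows.

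For the second, differentiating $G_\eps=I_\eps(ce^{-f})$ with $c$ fixed gives
\[
    \sigma^\top u_\eps=\E\left[\frac{|G_\eps|}{1+2\eps G_\eps^2}\,\nabla f\right]\qquad(g<0).
\]
Put $q_\eps=|I_\eps(c)|$. Then $\eps G_\eps^2+\log|G_\eps|=\eps q_\eps^2+\log q_\eps-f$, and so
\[
    \bigl||G_\eps|-q_\eps\bigr|^2\le|G_\eps^2-q_\eps^2|\le|f|/\eps.
\]
The budget now gives $q_\eps\to|g|$ and $|G_\eps|\to|g|$ pointwise as $\eps\to\infty$. The quantity $2\eps q_\eps|G_\eps|/(1+2\eps G_\eps^2)$ tends to one and is at most $1+\sqrt{|f|}$. Dominated convergence gives $2\eps|g|\,\sigma^\top u_\eps\to\E[\nabla f]=M_0$.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{arrow1965}
K.~J. Arrow. \emph{Aspects of the Theory of Risk-Bearing}. Yrj\"o Jahnssonin S\"a\"ati\"o, Helsinki, 1965.

\bibitem{au2026}
A.~Au. Path-space robust Bayesian portfolio selection. arXiv:2606.24212, 2026.

\bibitem{beiglboeck2012}
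M.~Beiglb\"ock, J.~Muhle-Karbe, and J.~Temme. Utility maximization, risk aversion, and stochastic dominance. arXiv:1104.0761, 2011.

\bibitem{blacklitterman1992}
F.~Black and R.~Litterman. Global portfolio optimization. \emph{Financial Analysts Journal}, 48(5):28--43, 1992.

\bibitem{brascamplieb1976}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem{coxhuang1989}
J.~C. Cox and C.-F. Huang. Optimal consumption and portfolio policies when asset prices follow a diffusion process. \emph{Journal of Economic Theory}, 49:33--83, 1989.

\bibitem{dybvigwang2012}
P.~H. Dybvig and Y.~Wang. Increases in risk aversion and the distribution of portfolio payoffs. \emph{Journal of Economic Theory}, 147:1222--1246, 2012.

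\bibitem{eatonperlman1977}
M.~L. Eaton and M.~D. Perlman. Generating $O(n)$ with reflections. \emph{Pacific Journal of Mathematics}, 73:73--80, 1977.

\bibitem{gollier2011}
C.~Gollier. Portfolio choices and asset prices: The comparative statics of ambiguity aversion. \emph{Review of Economic Studies}, 78:1329--1344, 2011.

\bibitem{guan2026}
G.~Guan, Z.~Guo, and J.~Xia. Equilibrium portfolio selection for smooth ambiguity preferences with CRRA utilities. arXiv:2612.47724.

\bibitem{hansensargent2001}
L.~P. Hansen and T.~J. Sargent. Robust control and model uncertainty. \emph{American Economic Review}, 91(2):60--66, 2001.

\bibitem{hart1975}
O.~D. Hart. Some negative results on the existence of comparative statics results in portfolio theory. \emph{Review of Economic Studies}, 42:615--621, 1975.

\bibitem{humphreys1990}
J.~E. Humphreys. \emph{Reflection Groups and Coxeter Groups}. Cambridge University Press, 1990.

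\bibitem{karatzaszhao2001}
I.~Karatzas and X.~Zhao. Bayesian adaptive portfolio optimization. In \emph{Option Pricing, Interest Rates and Risk Management}, pages 632--669. Cambridge University Press, 2001.

\bibitem{longomainini2015}
M.~Longo and A.~Mainini. Learning and portfolio decisions for HARA investors. arXiv:1502.02968, 2015.

\bibitem{magnaninisakaguchi1997}
R.~Magnanini and S.~Sakaguchi. The spatial critical points not moving along the heat flow. \emph{Journal d'Analyse Math\'ematique}, 71:237--261, 1997.

\bibitem{pratt1964}
J.~W. Pratt. Risk aversion in the small and in the large. \emph{Econometrica}, 32:122--136, 1964.

\bibitem{riederbauerle2005}
U.~Rieder and N.~B\"auerle. Portfolio optimization with unobservable Markov-modulated drift process. \emph{Journal of Applied Probability}, 42:362--378, 2005.

\bibitem{sst2009}
W.~Schachermayer, M.~S\^irbu, and E.~Taflin. In which financial markets do mutual fund theorems hold true? \emph{Finance and Stochastics}, 13:49--77, 2009.

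\bibitem{souganidis2026}
P.~E. Souganidis and T.~Zariphopoulou. On the optimal portfolio problem with partial information and related mean field games. arXiv:2605.14519, 2026.

\bibitem{stevens1998}
G.~V.~G. Stevens. On the inverse of the covariance matrix in portfolio analysis. \emph{Journal of Finance}, 53:1821--1827, 1998.

\bibitem{xia2011}
J.~Xia. Risk aversion and portfolio selection in a continuous-time model. \emph{SIAM Journal on Control and Optimization}, 49:1916--1937, 2011.

\end{thebibliography}
\endgroup
\end{document}
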